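# The Cost of Signalling Through Congestion in Multiuser Resource Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $M$ cooperative users who share a fixed number $K$ of resources with unknown, user-specific, load-dependent rewards. The users cannot exchange messages, but each observes the load of the resource it selects, so they can signal through their selections. In collision models such signalling recovers the centralized regret. We show that under resource sharing it does not, and we determine the loss up to logarithmic factors. For horizons $T\ge M$, the minimax regret with communication is $M^{3/2}T^{1/2}$. Load feedback achieves this rate when $K=2$. For every $K\ge3$, the rate is instead $M^{4/3}T^{2/3}$ until $T=M^{5/2}$, and then $M^3$ until $T=M^3$. A separation persists for deterministic rewards that decrease with the load. In a large population, coming within $\epsilon$ per user of the optimum takes $\epsilon^{-1}$ slots with communication and $\epsilon^{-2+2/K}$ slots without it.

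**Index Terms:** Multi-player bandits, resource sharing, implicit communication, minimax regret, communication complexity.

## I. Introduction

In this paper we ask how well users can share resources when congestion is their only means of learning about each other. In each time slot, each of $M$ users selects one of $K$ resources. Its reward depends on the *load* of that resource, which is the number of users who selected it. The users want to maximize their total reward.

Tekin and Liu [1] obtain logarithmic regret in two versions of this problem. Their algorithm DLOE handles user-independent rewards when each user observes its own load. Their algorithm DLC handles user-specific rewards by having the users exchange all their estimates. They regard load feedback as insufficient for user-specific rewards.

Later work suggests the opposite conclusion. Users can encode messages in their selections, and in collision models this makes decentralization essentially free [2], [3]. The same device works with load feedback. The remaining question is what it costs, and hence how far the communication in DLC can be dispensed with.

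We answer this question up to logarithmic factors for every fixed $K$. Our first result (Theorem 1) gives the minimax regret over $T$ slots.

| Horizon | With communication, or $K=2$ | Load feedback only, $K\ge3$ |
|---|---|---|
| $T\le M$ | $MT$ | $MT$ |
| $M\le T\le M^{5/2}$ | $M^{3/2}T^{1/2}$ | $M^{4/3}T^{2/3}$ |
| $M^{5/2}\le T\le M^3$ | $M^{3/2}T^{1/2}$ | $M^3$ |
| $T\ge M^3$ | $M^{3/2}T^{1/2}$ | $M^{3/2}T^{1/2}$ |

The two middle lower bounds hold even if rewards are deterministic, each user knows its own rewards, and all loads are public.

As in the formal model of [1], this result allows any dependence of rewards on the load. Our second result (Theorem 2) concerns deterministic rewards that can only decrease with the load. Reaching an allocation within $\epsilon M$ of the optimum takes about $1/\epsilon$ slots with communication. With load feedback it takes about $\epsilon^{-2+2/K}$ slots, so each number of resources has its own exponent.

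A communication lower bound does not by itself give our regret bound, because users might signal cheaply by moving among nearly optimal allocations. We construct instances in which an allocation is nearly optimal only if two groups of users can both predict its loads. Every slot that contradicts a prediction then costs order $M$, and the other slots can be compressed away.

Section II reviews related work and Section III sets up the model. Section IV proves the lower bounds. Sections V and VI give matching algorithms for general and monotone rewards. Section VII discusses consequences and limitations, and Section VIII concludes.

## II. Related work

Most work on multi-player bandits assumes that colliding users receive nothing; see the survey [4]. Boursier and Perchet [2] use deliberate collisions to approach centralized performance. Shi, Xiong, Shen and Yang [3] do so for user-specific rewards, matching the centralized minimax regret up to logarithmic factors. Liu and Sellke [5] prove that decentralization has a cost when collisions cannot be detected. Our lower bounds hold although a noiseless signalling channel is available.

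The closest model to ours is that of Magesh and Veeravalli [6]. They obtain regret $O(\log^{1+\delta}T)$ on a fixed instance with user-specific, load-dependent rewards, without load feedback. They note that no lower bound beyond the centralized one was available. Boyarski, Leshem and Krishnamurthy [7] obtain polylogarithmic regret when rewards are inversely proportional to the load. Blumrosen and Dobzinski [8] study the offline optimization problem. To our knowledge, neither of our two separations was known.

Conitzer and Sandholm [9] and Hart and Mansour [10] use communication complexity to bound the speed of learning in games. Gossner, Hernández and Neyman [11] study the conflict between signalling and coordinating in a repeated game. Our simulation, in which two parties run ahead and repair their first disagreement, follows the compression method of Barak, Braverman, Chen and Rao [12].

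Our algorithms also borrow several ideas. The optimistic algorithm for general $K$ is a simplified form of [3], with the standard semi-bandit analysis [13]. Exploring in groups is as in [6]. Estimating a dual program from a sample follows Devanur and Hayes [14], and using different sample sizes at different precisions is the multilevel Monte Carlo method [15].

## III. Problem formulation and preliminaries

### A. Model and performance measures

In slot $t$, resource $k$ has a hidden state $s^k_t$, and the vector of states is i.i.d. over time. If user $i$ selects resource $k$ and its load is $n$, the user receives $r^i_k(s^k_t,n)\in[0,1]$, with mean $\mu^i_{k,n}$. The map $r\mapsto(1+r)/2$ converts this range to the range $(0,1]$ used in [1].

We call $(\mu^i_{k,n})_{k,n}$ the *table* of user $i$, and set $\mu^i_{k,0}=\mu^i_{k,1}$. An instance is *deterministic* if rewards equal their means. It is *monotone* if every $\mu^i_{k,n}$ is nonincreasing in $n$.

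An allocation $\boldsymbol\alpha\in\{1,\dots,K\}^M$ has a load vector $\mathbf n=(n_1,\dots,n_K)$, whose entries sum to $M$. Its value and its gap are

$$v(\boldsymbol\alpha)=\sum_i\mu^i_{\alpha_i,n_{\alpha_i}},\qquad \Delta(\boldsymbol\alpha)=v^*-v(\boldsymbol\alpha),$$

where $v^*=\max v$. The regret of an algorithm is $E\sum_{t\le T}\Delta(\boldsymbol\alpha(t))$.

The users share a clock and know $M$, $K$, $T$ and their own indices. Computation and switching are free. With *load feedback*, a user observes only its own reward and load. With *communication*, users may also exchange arbitrary messages at no cost. Let $R_{\rm load}$ and $R_{\rm com}$ be the minimax regrets in the two cases.

Let $\tau_{\rm load}(\epsilon)$ be the least $t$ for which some load-feedback algorithm, on every deterministic monotone instance, satisfies $\Delta(\boldsymbol\alpha(t))\le\epsilon M$ with probability at least $0.9$. Define $\tau_{\rm com}(\epsilon)$ likewise.

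Throughout, $K\ge2$ is fixed and $M$ is sufficiently large in terms of $K$. We write $L=\ln(2KMT)$ when discussing regret and $L=\ln M$ when discussing $\tau$. A tilde hides powers of $L$. These powers, and all constants, may depend on $K$.

### B. Computing with load feedback

**Lemma 1.** *In one slot, all users can learn how many of them have a given privately known property. In particular, one user can broadcast one bit. If each user holds an $O(L)$-bit integer, then in $O(L)$ slots all users can learn the sum, or each can learn whether it holds one of the $j$ largest integers, with ties broken by index.*

*Proof.* Users with the property select resource 1 and the others select resource 2. Since $M$ is known, either load reveals the count. A sum is computed one binary digit at a time. For selection, append the user index to the integer and bisect on a threshold. ∎

Let $W(\mathbf n)$ be the best value of an allocation with load vector $\mathbf n$. For prices $\mathbf p\in[0,1]^K$, put

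$$F(\mathbf n,\mathbf p)=\frac1M\sum_i\max_k\,(\mu^i_{k,n_k}-p_k).$$

**Lemma 2.** *We have $W(\mathbf n)=\min_{\mathbf p}\{MF(\mathbf n,\mathbf p)+\mathbf p\cdot\mathbf n\}$. Hence, if $|\hat F-F|\le\epsilon$ everywhere, any*

$$\hat{\mathbf n}\in\arg\max_{\mathbf n}\ \inf_{\mathbf p}\{M\hat F(\mathbf n,\mathbf p)+\mathbf p\cdot\mathbf n\}\tag{1}$$

*satisfies $W(\hat{\mathbf n})\ge v^*-2\epsilon M$.*

*Proof.* Integrality and duality for the transportation problem give the formula with $\mathbf p\in\mathbb R^K$. Adding a constant to all prices leaves the objective unchanged, so we may assume $\min_kp_k=0$. Lowering a price above 1 to 1 then changes no maximum and does not increase $\mathbf p\cdot\mathbf n$. The second claim follows from the first. ∎

### C. Tools from communication complexity

We use two known results on two-party protocols with public randomness.

**Lemma 3** ([16], [17]). *Let $4\mid N$. Alice and Bob hold subsets of size $N/4$ of an $N$-element set, with at most one common element. Deciding whether the subsets intersect, with success probability $2/3$ on every input, requires $\Omega(N)$ bits.*

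The size condition can be imposed on the usual statement by padding with private elements.

**Lemma 4** ([18]; see also [12]). *Two parties holding $\ell$-bit strings can find the first position where the strings differ, or learn that there is none, using $O(\log(\ell/\delta))$ bits with error probability at most $\delta$.*

## IV. Lower bounds for user-specific rewards

In Sections IV-A to IV-C we assume $K\ge3$ and put $d=K-1$. All instances there are deterministic. We give every user its own table, shared randomness, and the entire load vector after each slot. This can only help the users.

### A. Definition of the hard instances

Let $m$ be the largest power of two with $3K^2m\le M$. Choose $G=2^g\ge2$ and $S=2^b$ with

$$G\le m/2,\qquad S\le\min\{G^{d-1},\,m/2^{d-1}\},\qquad GS\ge4.\tag{2}$$

Put

$$N=GS,\qquad q=\frac mG,\qquad \lambda=\sqrt{6\ln M},\qquad \gamma=\frac{m}{2^{d-1}\lambda\sqrt S}.$$

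**Loads.** For $\mathbf x\in\{0,\dots,G-1\}^d$, define a *grid vector* by

$$n_k=2Km+qx_k\quad(k\le d),\qquad n_K=M-\sum_{k\le d}n_k.$$

A *grid load* of resource $k$ is a value that $n_k$ takes in some grid vector. All grid loads are at least $2Km$, since $M-d(2K+1)m\ge2Km$.

Identify each $x_k$ with its binary expansion in $\mathbb F_2^g$. Let $y(\mathbf x)\in\mathbb F_2^b$ consist of the first $b$ bits of $(x_2,\dots,x_d)$. The *tag* of the grid vector is $(x_1,y(\mathbf x))$. All $N$ possible tags occur.

Write $\chi_j(y)=(-1)^{j\cdot y}$. For a set $A$ of tags, let

$$c_A(x_1,j)=\sum_{y\in\mathbb F_2^b}\Big(\mathbf 1_A(x_1,y)-\frac14\Big)\chi_j(y).$$

Call $A$ *flat* if $|c_A(x_1,j)|\le\lambda\sqrt S$ for all $x_1,j$. An instance is specified by two flat sets, $A$ held by Alice and $B$ held by Bob.

**Users.** Each user has a score $u_k\in[-1,1]$ on each resource. For $k\le d$ the score depends only on $x_k$, and for $k=K$ it is constant. Alice has $Km$ users, of two kinds.

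- *Coders.* For $j\in\mathbb F_2^b$, put $z^j_1(x_1)=c_A(x_1,j)/(\lambda\sqrt S)$. Factor $\chi_j(y(\mathbf x))=\prod_{k=2}^dz^j_k(x_k)$ into functions with values $\pm1$. For each $j$ and each $\sigma\in\{\pm1\}^d$ with $\prod_k\sigma_k=(-1)^{d-1}$, there are $m/(2^{d-1}S)$ coders. Their scores are $u_k=\sigma_kz^j_k(x_k)$ for $k\le d$, and $u_K=-1$.
- *Guards.* For each $k\le d$, each $j\in\mathbb F_2^g$ and each sign, there are $m/(2G)$ guards. Their scores are $u_k=\pm\chi_j(x_k)$ and $u_K=0$, and $-1$ on every other resource.

Bob has $Km$ users defined in the same way from $B$. All remaining users are *neutral* and have score zero everywhere.

**Rewards.** At a grid load $n$ of resource $k$, set

$$\mu^i_{k,n}=\frac mn+h\,u^i_k.$$

We complete the tables in one of two ways.

- In the *general version*, $h=m/M$, and rewards at all other loads are zero.
- In the *monotone version*, $h=mq/(2M^2)$. The reward at load $n$ is the reward at the least grid load $\bar n\ge n$, or zero if there is none.

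Rewards lie in $[0,1]$, because $h\le m/n\le1/(2K)$ at grid loads. The second version is monotone because $m/n-m/(n+q)\ge2h$ for consecutive grid loads.

### B. Analysis of the hard instances

**Lemma 5.** *Both versions have the following properties.*

*(a) If $A\cap B=\{e\}$, every allocation with gap less than $h\gamma$ has a grid vector with tag $e$ as its load vector.*

*(b) Each party can compute a load vector, its forecast, from the selections of its own guards alone. Whenever the gap is less than $hm/4$, both forecasts equal the true load vector.*

*Proof.* We first rule out load vectors off the grid. Scores contribute at most $2Kmh$ in absolute value to any allocation. On the grid, the terms $m/n$ contribute exactly $Km$. Off the grid they contribute at most $Km-hM$, for the following reasons.

- In the general version, a resource whose load is not a grid load contributes zero instead of $m=hM$.
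- In the monotone version, the same loss of $m\ge hM$ occurs if a load exceeds the largest grid load of its resource. Otherwise $\sum_k(\bar n_k-n_k)$ is a positive multiple of $q$, and the loss is $\sum_km(\bar n_k-n_k)/\bar n_k\ge mq/M\ge hM$.

Thus every allocation off the grid has gap at least $hM-4Kmh\ge hm$.

Now fix a grid vector $\mathbf x$. Every resource has room for all $2Km$ coders and guards, and neutral users can fill the remaining places. So in the best allocation each user obtains its largest score. The guards of one party then score $dm/2$ in total, independently of $\mathbf x$.

Fix $j$ and take one of Alice's coders for each $\sigma$. Such a coder has largest score 1 unless $\sigma_k=-z^j_k(x_k)$ for all $k\ge2$. Exactly one permitted $\sigma$ has this property, and it has $\sigma_1=\chi_j(y(\mathbf x))$. The largest scores of these coders therefore sum to

$$2^{d-1}-1+z^j_1(x_1)\chi_j(y(\mathbf x)).$$

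Fourier inversion gives $\sum_jc_A(x_1,j)\chi_j(y)=S(\mathbf 1_A(x_1,y)-\frac14)$. The same holds for Bob. Hence a grid vector with tag $e'$ has

$$W(\mathbf n)=w_0+h\gamma\big(\mathbf 1_A(e')+\mathbf 1_B(e')\big),$$

where $w_0$ does not depend on $\mathbf n$. Since $\gamma\le m$, this proves (a).

For (b), fix the selections of one party's guards. Let $\psi(\mathbf x)$ be the total amount by which their scores at $\mathbf x$ fall short of their largest scores. Suppose $x_k\ne x'_k$. Of the $m$ guards associated with $k$, half have opposite values of $u_k$ at $\mathbf x$ and $\mathbf x'$. For each of these, the best resource is $k$ in one case and $K$ in the other, and any other selection loses at least 1. Therefore

$$\psi(\mathbf x)+\psi(\mathbf x')\ge m/2.$$

So at most one $\mathbf x$ has $\psi(\mathbf x)<m/4$. Take its grid vector as the forecast, or a fixed grid vector if there is none. An allocation with gap less than $hm/4$ is on the grid, and its gap is at least $h\psi(\mathbf x)$ for its true $\mathbf x$. Both forecasts are thus correct. ∎

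Call a slot a *surprise* if one of the two forecasts is wrong. The next lemma shows that only surprises require communication.

**Lemma 6.** *Let $T\le M^3$ and $Z\ge0$. Using $O((Z+1)\ln M)$ bits, and with error probability at most $0.01$, Alice and Bob can either learn all $T$ load vectors of a run of any algorithm, or learn that the run has more than $Z$ surprises.*

*Proof.* Make all randomness public. Alice simulates her users and the neutral users, and Bob simulates his. Given the past load vectors, each party can compute its users' rewards and next selections.

Suppose both know the load vectors up to some slot. Each party continues alone to slot $T$, giving its users its own forecast as feedback. Behaviour after impossible feedback is fixed arbitrarily. Let $\mathbf a_t$ and $\mathbf b_t$ count the two parties' users on each resource, and let $\mathbf f^A_t$ and $\mathbf f^B_t$ be the forecasts. For each slot, Alice and Bob respectively write down

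$$(\mathbf a_t,\ \mathbf f^A_t-\mathbf a_t)\qquad\text{and}\qquad(\mathbf f^B_t-\mathbf b_t,\ \mathbf b_t).$$

These records agree exactly when $\mathbf f^A_t=\mathbf f^B_t=\mathbf a_t+\mathbf b_t$. By induction, the simulated selections are the true ones up to and including the first slot where the records differ. That slot is the next surprise.

The records occupy $O(T\ln M)$ bits. By Lemma 4, the parties find the first difference using $O(\ln M)$ bits, with error probability $1/(100(T+1))$. They exchange $\mathbf a_t$ and $\mathbf b_t$ for that slot and repeat. They stop when no difference remains or more than $Z$ surprises have been found. ∎

### C. Analysis of regret and time with load feedback

**Lemma 7.** *For $K\ge3$,*

$$R_{\rm load}=\Omega\left(\frac{\min\{MT,\ M^{4/3}T^{2/3},\ M^3\}}{\ln M}\right).$$

*For $M^{-1/2}\le\epsilon\le1/10$, also $\tau_{\rm load}(\epsilon)=\tilde\Omega(\epsilon^{-2+2/K})$.*

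*Proof.* Given inputs as in Lemma 3, the parties map the universe to the tags by a public random bijection. Each $c_A(x_1,j)$ is then a difference of two centered hypergeometric variables with sample sizes at most $S$. Hoeffding's inequality for sampling without replacement [19] gives

$$P\big(|c_A(x_1,j)|>\lambda\sqrt S\big)\le4e^{-\lambda^2/2}=4M^{-3}.$$

Since $N\le M^2$, both sets are flat with probability at least $1-8/M$. If one is not, the parties answer "disjoint". They will answer "intersecting" only after checking that a particular tag lies in both sets, so they never err on disjoint inputs.

*Regret.* Regret is nondecreasing in the horizon, so we may assume $T\le M^{5/2}$. Suppose an algorithm has regret at most $R<h\gamma T/20$ on all our instances. The parties apply Lemma 6 with $Z=40R/(hm)$. If they learn the whole run and some tag occurs in more than half the slots, they check that tag.

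Let $A\cap B=\{e\}$. With probability at least $0.9$, the gaps sum to at most $10R$. By Lemma 5, there are then at most $Z$ surprises, and more than half the slots have tag $e$. The protocol succeeds with probability at least $0.89-8/M>2/3$.

Lemma 3 now gives $(Z+1)\ln M=\Omega(N)$. So, whenever $N/\ln M$ exceeds a sufficiently large constant,

$$R_{\rm load}=\Omega\big(h\min\{\gamma T,\ mN/\ln M\}\big).\tag{3}$$

Use the general version with $G=m/2$ and $S=\Theta(\max\{1,(T/M)^{2/3}\})$. This is compatible with (2), because $(T/M)^{2/3}\le M$. Now $h=\Theta(1)$, and (3) becomes

$$R_{\rm load}=\Omega\left(\min\left\{\frac{MT}{\sqrt{S\ln M}},\ \frac{M^2S}{\ln M}\right\}\right),$$

which gives the first claim.

*Time.* Use the monotone version with $S=G^{K-2}$. Then $N=G^{K-1}$ and

$$h\gamma=\Theta\big(M/(\lambda G^{K/2})\big).$$

Take the largest power of two $G\ge2$ for which $h\gamma>\epsilon M$. If none exists, then $1/\epsilon=O(\lambda)$ and the claim is trivial. Otherwise $G=\Theta((\lambda\epsilon)^{-2/K})=O(M^{1/K})$, so (2) holds.

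The parties simulate $t=\tau_{\rm load}(\epsilon)$ slots by exchanging $\mathbf a$ and $\mathbf b$ in every slot, and check the tag of the last slot. By Lemma 5(a), they succeed with probability at least $0.9-8/M$. Hence $t\ln M=\Omega(G^{K-1})$, which gives the second claim. ∎

### D. Analysis of regret and time with communication

**Lemma 8.** *For $K\ge2$, $R_{\rm com}=\Omega(\min\{MT,M^{3/2}T^{1/2}\})$. For $1/M\le\epsilon\le1/10$, $\tau_{\rm com}(\epsilon)=\Omega(1/\epsilon)$.*

*Proof.* In both constructions only resource 1 pays a reward.

For the first claim, let it pay each of its users $M/(2n)$ times a common Bernoulli variable of mean $\beta_n$ when $n>M/2$, and zero otherwise. This is a Bernoulli bandit with $\lceil M/2\rceil$ arms, scaled by $M/2$. The minimax regret of a Bernoulli bandit with $a\ge2$ arms is $\Omega(\min\{T,\sqrt{aT}\})$ [20].

For the second claim, put $q=\lfloor8\epsilon M\rfloor+1$. Consider the $\Omega(1/\epsilon)$ loads $M,M-q,M-2q,\dots$ that are at least $M/2$, and choose one of them, $n^*$, uniformly. With $\bar n$ denoting $n$ rounded up to this set, pay

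$$\frac{M}{4\bar n}+\frac q{4M}\mathbf 1\{\bar n=n^*\}.$$

This reward is monotone. The optimal value is at least $M/4+q/8$, whereas allocations with $\bar n\ne n^*$ have value at most $M/4$. Until the users select a load with $\bar n=n^*$, their observations do not depend on $n^*$. They therefore do so within $t$ slots with probability $O(\epsilon t)$. ∎

## V. Distributed algorithms for general rewards

We assume $T\ge M$, since the trivial bound $MT$ suffices otherwise. The algorithms alternate between *signalling slots*, which implement Lemma 1, and *playing slots*. Rewards are recorded only in playing slots.

By Hoeffding's inequality, the following event has probability at least $1-1/T$: for every triple $(i,k,n)$ and every $j\le T$, the average of its first $j$ recorded rewards is within $\sqrt{2L/j}$ of $\mu^i_{k,n}$. We work on this event. Its complement adds at most $M$ to the regret.

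### A. Definition of DLSR

For short horizons we use *Distributed Learning with Sampled Reports* (DLSR). Put $\epsilon=(M/T)^{1/3}$.

1. For each pair $(k,n)$, cover the users by $\lceil M/n\rceil$ sets of size $n$. Each set uses resource $k$ for $\lceil2L/\epsilon^2\rceil$ slots, while all other users select another resource. Users round their estimates down to multiples of $\epsilon$.
2. User 1 draws $\lceil CL/\epsilon^2\rceil$ independent uniform user indices and broadcasts them, where $C$ is a large constant. These users broadcast their estimated tables.
3. Everyone computes the sample average $\hat F$ corresponding to $F$, and chooses $\hat{\mathbf n}$ by (1).
4. Each user broadcasts its $K$ estimates at the loads $\hat{\mathbf n}$. Everyone computes the best estimated allocation with these loads and plays it until slot $T$.

Here and below, ties are broken by a common rule.

### B. Analysis of the regret of DLSR

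**Lemma 9.** *DLSR has regret $O(L^2M^{4/3}T^{2/3})$.*

*Proof.* Since $\sum_n\lceil M/n\rceil=O(ML)$, exploration takes $O(ML^2/\epsilon^2)$ slots. The broadcasts take the same order. Each slot costs at most $M$.

All estimates are within $2\epsilon$ of the true means. Condition on the estimates, and apply Hoeffding's inequality to the sample of users, with a union bound over all load vectors and an $\epsilon$-net of prices. Both $F$ and $\hat F$ are 1-Lipschitz in $\mathbf p$ in the maximum norm. So $|\hat F-F|=O(\epsilon)$ everywhere, with probability at least $1-1/T$.

By Lemma 2, the final allocation then has gap $O(\epsilon M)$. The regret is $O(M^2L^2/\epsilon^2+\epsilon MT)$, which is the stated bound. ∎

### C. Definition of DOP

For long horizons we use *Distributed Optimistic Play* (DOP). Each triple has an upper confidence bound, initially 1. When refreshed after $j\ge1$ rewards with average $\hat\mu$, the bound becomes $\min\{1,\hat\mu+\sqrt{2L/j}\}$, rounded up to a multiple of $1/T$. In every playing slot, the users select an allocation that maximizes the sum of the current bounds.

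For $K\ge3$, a bound is refreshed and broadcast whenever its count reaches a power of two. All users know all bounds, hence all allocations and counts, so they know who broadcasts next.

For $K=2$, the bounds remain private. For each load vector, everyone stores the largest achievable sum of bounds, and each user stores its own resource in an allocation achieving it. Initially the sums equal $M$ and the allocations follow the order of the user indices. The best stored allocation is played for $D=\lceil\sqrt{T/M}\rceil$ slots, and the triples played are then refreshed.

With two resources, each triple belongs to only one load vector. So only the vector $(n,M-n)$ just played needs updating. Its best allocation places on resource 1 the $n$ users with the largest difference between their two bounds. By Lemma 1, this allocation and its sum are found in $O(L)$ slots.

### D. Analysis of the regret of DOP

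**Lemma 10.** *The playing slots of DOP contribute regret $\tilde O(M^{3/2}T^{1/2})$. The signalling slots contribute $\tilde O(M^3)$ if $K\ge3$, and $\tilde O(M^{3/2}T^{1/2})$ if $K=2$.*

*Proof.* Put $D=1$ when $K\ge3$. Every bound is at least the corresponding mean. So the gap in a playing slot is at most the total excess of the $M$ selected bounds over their means.

If a triple has already been played $c\ge2D$ times, its bound uses at least $c/2$ rewards. Its excess is then at most $4\sqrt{L/c}+1/T$. In all cases the excess is at most 1. There are $KM^2$ triples, with at most $MT$ plays in total. By the Cauchy–Schwarz inequality, the playing slots contribute at most

$$2DKM^2+8\sqrt{LKM^3T}+M=\tilde O(M^{3/2}T^{1/2}).$$

There are $O(M^2L^2)$ signalling slots when $K\ge3$, and $O(LT/D)$ when $K=2$. Each costs at most $M$. ∎

The upper and lower bounds now match.

**Theorem 1.** *For every fixed $K\ge2$,*

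$$R_{\rm com}=\tilde\Theta\big(\min\{MT,\ M^{3/2}T^{1/2}\}\big).$$

*For $K=2$, $R_{\rm load}$ has the same order up to logarithmic factors. For $K\ge3$,*

$$R_{\rm load}=\tilde\Theta\Big(\min\big\{MT,\ M^{4/3}T^{2/3},\ M^3+M^{3/2}T^{1/2}\big\}\Big).$$

*Proof.* The lower bounds follow from Lemmas 7 and 8, together with $R_{\rm load}\ge R_{\rm com}$. The upper bounds follow from Lemmas 9 and 10. With communication, DOP needs no signalling slots. ∎

## VI. A distributed algorithm for monotone rewards

We now consider deterministic monotone instances. Assume that $1/\epsilon$ is a power of two and $1/M\le\epsilon\le1/2$. It suffices to reach gap $O(\epsilon M)$, since $\epsilon$ can then be rescaled by a constant.

A monotone table rounded to precision $\rho$ is described by $O(1/\rho)$ breakpoints. Sampling as in DLSR would therefore take about $\epsilon^{-3}$ slots. To improve on this, we sample separately at each precision, and count common features of the tables exactly.

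### A. Definition of DLMR

*Distributed Learning with Multilevel Reports* (DLMR) has three phases.

**Phase 1: learning the tables.** Any set of $P$ users, each aware of its own membership, can observe a pair $(k,n)$ in $O((P/n+1)L)$ slots. They repeatedly use Lemma 1 to select $n$ users, giving priority to members not yet served, and place exactly these users on $k$.

For each resource $k$ and each $b=2^j\lceil\epsilon M\rceil<M$ with $j\ge0$, all users observe the endpoints of the load interval $[b,\min\{2b,M\}]$. Put $\theta=\epsilon M/b$. A user's *drop* on an interval $[a,a']$ is $\mu^i_{k,a}-\mu^i_{k,a'}$. The user is *interested* in the interval if its drop exceeds $\theta$.

Starting from $[b,\min\{2b,M\}]$, intervals are processed recursively:

1. Count the interested users and sum their drops, each rounded down to a multiple of $1/M$.
2. If the sum is at least $\epsilon M$ and $a'-a\ge2$, the interested users observe the midpoint, rounded down, and both halves are processed.

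A user interested in a half was interested in the whole, so every user has the information these steps require.

At the end, user $i$ defines $\tilde\mu^i_{k,n}$ as its reward at the least load $\ge n$ that it observed on $k$, rounded down to a multiple of $\epsilon$. These tables are monotone. The remaining phases use them in place of the true tables.

**Phase 2: choosing the loads.** Write $\lfloor a\rfloor_\rho$ for $a$ rounded down to a multiple of $\rho$. For a user $i$, a vector $\mathbf n\in\{0,\dots,M\}^K$ and $0\le k\le K$, define $\mathbf y^{\rho,k}$ by

$$y^{\rho,k}_l=\begin{cases}\lfloor\tilde\mu^i_{l,n_l}\rfloor_\rho,&l\le k,\\ \lfloor\tilde\mu^i_{l,n_l}\rfloor_{2\rho},&l>k.\end{cases}$$

Fix $\rho\in\{1,\frac12,\dots,\epsilon\}$ and a resource $k$. We use dyadic intervals in $\{0,\dots,M\}$, and in the grid $\rho\mathbb Z\cap[-1,1]$ with its points numbered from zero. In either set, every interval is a disjoint union of $O(L)$ maximal dyadic intervals, and every point lies in $O(L)$ dyadic intervals.

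Each function $n\mapsto\lfloor\tilde\mu^i_{l,n}\rfloor_\rho$ is constant on at most $1/\rho+1$ intervals. Cut these into maximal dyadic intervals. The products of the pieces over all $l$ partition $\{0,\dots,M\}^K$ into the *cells* of user $i$. The vectors $\mathbf y^{\rho,k}$ and $\mathbf y^{\rho,k-1}$ are constant on each cell.

A *feature* is a pair $(I,H)$, where $I$ is a product of $K$ dyadic load intervals and $H$ is a product of $K-1$ dyadic intervals of the grid. A user *has* this feature if all of the following hold:

- $I$ is one of its cells and contains a vector with sum $M$;
- $\mathbf y^{\rho,k}\ne\mathbf y^{\rho,k-1}$ on $I$;
- $(y^{\rho,k}_k-y^{\rho,k}_l)_{l\ne k}\in H$ on $I$.

The *frequency* of a feature is the fraction of users who have it. With $C$ a large constant, put

$$\delta=\epsilon^{2/K},\qquad w=\frac\delta\rho,\qquad \eta=\frac{\epsilon}{\rho L^{2K}},\qquad J=\left\lceil\frac{CLw}{\eta^2}\right\rceil.$$

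For each $\rho$ and $k$, the users do the following.

1. User 1 draws and broadcasts $J$ independent uniform indices. These users broadcast their tables at precision $\rho$, which determine their features.
2. Every feature with sample frequency at least $w$ is counted exactly, in one slot. For every other feature, the sample frequency serves as the estimate.

Lemma 12 below expresses $F$ in terms of frequencies. Substituting the estimates gives $\hat F$, and the users choose $\hat{\mathbf n}$ by (1).

**Phase 3: assigning the users.** Start from a fixed tentative allocation with loads $\hat{\mathbf n}$. A *move* consists of a cycle of at least two distinct resources and a power of two $j$ not exceeding any of their loads. From each resource in the cycle, the $j$ users who gain most by doing so pass to the next resource.

The users compute the gain of every move by Lemma 1, and apply the best move if its gain is positive. They do this $\lceil CL\rceil$ times and then play the resulting allocation.

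### B. Analysis of DLMR

**Lemma 11.** *Phase 1 takes $\tilde O(1/\epsilon)$ slots. Replacing $\mu$ by $\tilde\mu$ changes the value of any allocation by at most $(4K+1)\epsilon M$.*

*Proof.* Fix $k$, $b$ and a depth of the recursion. One user's drops on the intervals at this depth sum to at most 1. So at most $1/\epsilon$ intervals are split, and the numbers of interested users sum to at most $M/\theta=b/\epsilon$. Every midpoint is at least $b$, so this depth costs $O(L/\epsilon)$ slots. The initial endpoints cost the same. There are $O(L)$ depths and $O(L)$ values of $b$.

For accuracy, consider any $n$ users on resource $k$ at load $n$, before the final rounding. If $n<\epsilon M$, their total error is at most $\epsilon M$. Otherwise, follow a chain of processed intervals containing $n$ down to an interval $I$ that is not split.

A user not interested in $I$ has observed both endpoints of the first interval in the chain in which it was not interested. Its error is therefore at most $\theta$. Such users contribute at most $n\theta\le2\epsilon M$.

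The users interested in $I$ have observed both its endpoints. Their total error is zero if $I$ has length 1, and at most $\epsilon M+1\le2\epsilon M$ otherwise. Summing over the resources and adding the rounding error proves the lemma. ∎

**Lemma 12.** *Phase 2 takes $\tilde O(\epsilon^{-2+2/K})$ slots. With probability at least $0.9$, we have $|\hat F-F|=O(\epsilon)$ everywhere, where $F$ is defined from $\tilde\mu$.*

*Proof.* We first express $F$ through frequencies. Put $\phi(\mathbf y)=\max_l(y_l-p_l)$. We have $\mathbf y^{1,0}=\mathbf 0$ and $\mathbf y^{\rho,K}=\mathbf y^{\rho/2,0}$, while $\mathbf y^{\epsilon,K}$ lists the user's table entries at $\mathbf n$. So the user's term in $F$ telescopes as

$$\phi(\mathbf 0)+\sum_\rho\sum_{k=1}^K\big[\phi(\mathbf y^{\rho,k})-\phi(\mathbf y^{\rho,k-1})\big].$$

The two vectors in a bracket are either equal or differ by $\rho$ in coordinate $k$ only. In the second case the bracket equals

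$$\int_0^\rho\mathbf 1\big\{y^{\rho,k}_k-y^{\rho,k}_l\ge p_k-p_l+z\ \text{ for all }l\ne k\big\}\,dz.\tag{4}$$

For fixed $z$, the condition in (4) describes a disjoint union of $O(L^{K-1})$ boxes $H$. The load vector $\mathbf n$ lies in $O(L^K)$ boxes $I$, exactly one of which is a cell of any given user. Hence the average of a bracket over all users is an integral over $[0,\rho]$ of a sum of $O(L^{2K-1})$ frequencies.

There are $O(L)$ brackets. If every frequency is estimated within $3\eta$, the total error is thus

$$\sum_{\rho,k}O(\rho L^{2K-1}\eta)=O(\epsilon).$$

Next we verify this accuracy. There are $M^{O(1)}$ features in all, and $\eta\le w$ because $\epsilon\le\delta$. By Bernstein's inequality and a union bound, with probability at least $0.9$ every true frequency $f$ and its sample frequency $\hat f$ satisfy

$$|\hat f-f|\le\eta\sqrt{f/w}+\eta.$$

If $\hat f<w$, this gives $f/w\le2+\sqrt{f/w}$. Hence $f\le4w$ and the error is at most $3\eta$. All other features are counted exactly.

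It remains to count slots. For each $\rho$ and $k$, the reports take

$$\tilde O(J/\rho)=\tilde O(\delta/\epsilon^2)=\tilde O(\epsilon^{-2+2/K})$$

slots.

To bound the exact counts, we use the constraint that loads sum to $M$. A user's cells form a product partition with at most $P=O(L/\rho)$ intervals on each axis. Number the intervals in increasing order. For $r\ge1$, the cells numbered $(j_1,\dots,j_K)$ and $(j_1+r,\dots,j_K+r)$ cannot both contain a vector with sum $M$. So at most $KP^{K-1}$ cells contain one, and each user has $\tilde O(\rho^{-(K-1)})$ features.

The sample frequencies therefore sum to $\tilde O(\rho^{-(K-1)})$. If $\rho<\delta$, then $w>1$ and no feature is counted exactly. If $\rho\ge\delta$, the number of features counted is

$$\tilde O\big(\rho^{-(K-1)}/w\big)=\tilde O\big(\rho^{-(K-2)}/\delta\big)\le\tilde O\big(\delta^{-(K-1)}\big)=\tilde O(\epsilon^{-2+2/K}).\qquad∎$$

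**Lemma 13.** *Phase 3 takes $O(L^3)$ slots and finds a best allocation for $\tilde\mu$ among those with loads $\hat{\mathbf n}$.*

*Proof.* There are $O(L)$ moves, and each is evaluated in $O(L)$ slots. This gives the time bound.

Compare the tentative allocation with a best one. For each user whose resource differs, draw an arc from its tentative resource to its resource in the best allocation. Since the loads agree, the arcs decompose into simple cycles.

Let $c_K$ be the number of possible cycles on $K$ resources. Some cycle, occurring $j'$ times, accounts for at least a fraction $1/c_K$ of the difference in value. Choose a power of two $j$ with $j'/2\le j\le j'$. The best $j$ occurrences account for at least half of that amount, and the corresponding move gains at least as much.

Each iteration thus multiplies the difference by at most $1-1/(2c_K)$. The difference starts at no more than $M$ and is always a multiple of $\epsilon$. It is therefore zero after $\lceil CL\rceil$ iterations. ∎

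This completes the analysis for monotone rewards.

**Theorem 2.** *For every fixed $K\ge2$ and $M^{-1/2}\le\epsilon\le1/10$,*

$$\tau_{\rm com}(\epsilon)=\tilde\Theta(\epsilon^{-1}),\qquad \tau_{\rm load}(\epsilon)=\tilde\Theta(\epsilon^{-2+2/K}).$$

*Proof.* With communication, the users run Phase 1 and pool their tables, so Lemma 11 gives the upper bound. With load feedback, Lemmas 2, 11, 12 and 13 show that DLMR reaches gap $O(\epsilon M)$ in the stated time. The lower bounds are Lemma 8, which also covers $\tau_{\rm load}$ when $K=2$, and Lemma 7. ∎

## VII. Discussion

### A. The length of the messages in DLC

One exchange in DLC transmits $KM^2$ estimates. For $K\ge3$, a nearly quadratic amount of information is necessary even for deterministic monotone rewards.

To see this, take the monotone instances with $G=m/2$ and $S=m/2^{d-1}$, so that $N=\Theta(M^2)$. Suppose an algorithm reaches an optimal allocation with probability $0.9$, using $t$ slots and at most $\ell$ bits of explicit messages. Simulating it as in the second part of Lemma 7 costs $O((t+\ell)\ln M)$ bits. Hence $t+\ell=\Omega(M^2/\ln M)$.

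### B. User-independent and deterministic rewards

With user-independent rewards, DOP can keep one public bound for each pair $(k,n)$. Signalling then costs $\tilde O(M^2)$, and load feedback achieves the centralized rate. The loss in Theorem 1 thus requires both user-specific rewards and at least three resources.

With deterministic rewards and communication, one exploration pass gives regret $\tilde O(M^2)$ for every horizon. Lemma 7 still gives $\tilde\Omega(M^3)$ without communication once $T\ge M^{5/2}$. In this case the loss is a factor $\tilde\Omega(M)$, and it does not disappear as $T$ grows.

### C. Limitations

Lemma 7 also applies to the Markovian model of [1], which contains deterministic rewards. Our upper bounds on regret are proved only for i.i.d. states. The regret separation uses non-monotone tables; for monotone tables we have determined the time to near-optimality, but not the minimax regret. We have not optimized the dependence on $K$ or the logarithmic factors.

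## VIII. Conclusion

We determined, up to logarithmic factors, what is lost when load feedback replaces communication in resource sharing with user-specific rewards. With two resources, nothing is lost. With three or more, the minimax regret passes through a $T^{2/3}$ regime and a plateau at $M^3$ before it reaches the centralized rate. For deterministic monotone rewards, the time to near-optimality rises from $\epsilon^{-1}$ to $\epsilon^{-2+2/K}$.
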